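\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Learning the Block Correspondence Before the Groups: Minimax Rates for Tri-Factorized Regression with Many Covariates of Known Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-block studies often measure far more covariates than individuals, yet ask only how \emph{groups} of covariates relate to \emph{groups} of responses. In the tri-factorized regression $Y_1\approx X_1\Theta X_2Y_2$ of Satoh and Tokuda, that relation is the $Q\times R$ matrix $\Theta$. We determine the sample size $N$ needed to learn it as the number $P$ of covariates grows. We assume sub-Gaussian covariates with a known, well-conditioned covariance, a fixed number of responses with an anchor in each group, covariate groups of size proportional to $P$, a matrix $\Theta$ of rank $Q\ge2$ with separated column directions, and a signal-to-noise ratio bounded below. If the covariate groups do not overlap and $N\le P^{1-\epsilon}$, the column-normalized $\Theta$ has minimax rate $\min\{1,(P^{k-1}/N^k)^{1/2}\}$ with $k=2(R-Q)+3$; for $Q=R$ so has $\Theta$ itself. A square $\Theta$ is thus learnable exactly when $N\gg P^{2/3}$, although for $N=o(P)$ the covariates cannot, in the worst case, be assigned to their groups better than by chance. Near almost every $\Theta$ the local rate has the same form, with $k$ given by the Alexander--Hirschowitz theorem. If anchored groups may overlap (with $Q=R$), or if the column totals are wanted for $Q<R$, then $N\ge P^{1-o(1)}$ is necessary and sufficient. All lower bounds hold even without noise. For non-overlapping groups, non-degenerate errors and $P^{1-1/k}\ll N\ll P$, we give Wald intervals for the normalized paths, and for the paths themselves when $Q=R$. Their coverage is asymptotically exact and is not conditional on estimated bases.
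\end{abstract}

\section{Introduction}\label{sec:intro}

Non-negative matrix tri-factorization (Ding et al.\ 2006) clusters the rows and the columns of a matrix and records the links between the two sets of clusters in a small middle factor. Satoh and Tokuda (2026) apply it to the coefficient matrix of a multivariate regression,
\begin{equation}\label{eq:intro}
Y_1\approx MY_2,\qquad M=X_1\Theta X_2 .
\end{equation}
Here $X_1$ forms $Q$ groups of responses, $X_2$ forms $R$ groups of covariates, and the \emph{path} $\theta_{qr}$ measures how strongly covariate group $r$ drives response group $q$. The scientific output is $\Theta$.

Their work leaves three difficulties. First, their largest example has $11{,}720$ covariates and $220$ individuals, and is screened to $30$ covariates for the main analysis. With more covariates than individuals the regression determines only $MY_2$, and their identifiability result, which starts from $M$, does not apply. Second, they recommend $Q<R$ for exposing cross-structure, but show that anchors do not then identify $\Theta$. Third, their intervals condition on the estimated bases. In their simulation with re-estimated bases, the two-sided intervals for the non-zero paths have coverage zero.

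Existing theory covers neighbouring problems.
\begin{itemize}
\item \textbf{(i) Identifiability of non-negative factorizations} (Donoho and Stodden 2003; Arora et al.\ 2012) extends to three factors (Pan and Ng 2021; Saha et al.\ 2025). It starts from the matrix itself or from an accurate estimate of it.
\item \textbf{(ii) Group-level estimation and inference} is available for mixed-membership networks (Jiang and Fan 2024) and for regression on clusterable features (Bing et al.\ 2022). These methods first recover pure nodes or variables. Satoh (2026) conditions on the estimated representation.
\item \textbf{(iii) Quadratic functionals of a regression vector} can be estimated from $N\gg P^{1/2}$ observations on $P$ covariates of known covariance, although the vector cannot (Dicker 2014; Verzelen and Gassiat 2018; Kong and Valiant 2018).
\end{itemize}

The closest work is that of Fan et al.\ (2026) on empirical Bayes regression with a scalar response and general designs. They show that $N\ge P^{1-c(k)}$ observations, for some $c(k)>0$, suffice to estimate the $k$th moment of the coefficient distribution, and that $P^{1-o(1)}$ is the optimal sample size for the whole distribution. We also work through moments. The sample size for $\Theta$, however, depends on the exact exponent at each \emph{fixed} order, for vector-valued coefficients. We establish that exponent, with a lower bound that needs no noise.

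Throughout, the covariates are sub-Gaussian with known, well-conditioned covariance, the signal-to-noise ratio is bounded below, and the number of responses is fixed. Each response group has an anchor, each covariate group has size of order $P$, and $\Theta$ has rank $Q\ge2$ and separated column directions (Section~\ref{sec:model}). Under these assumptions we obtain four results.
\begin{enumerate}
\item \textbf{The minimax rate.} For non-overlapping (\emph{hard}) covariate groups and $N\le P^{1-\epsilon}$, the rate for the column-normalized $\Theta$ is $\min\{1,(P^{k-1}/N^k)^{1/2}\}$ with $k=2(R-Q)+3$, with no logarithmic gap (Theorem~\ref{thm:minimax}). We also find the local rate near almost every $\Theta$ (Theorem~\ref{thm:generic}).
\item \textbf{Where the polynomial saving ends.} For anchored soft groups with $Q=R$, and for the column totals of $\Theta$ with hard groups and $Q<R$, uniform consistency is possible exactly when $N\ge P^{1-o(1)}$ (Theorem~\ref{thm:one}).
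\item \textbf{Unconditional intervals.} For hard groups, non-degenerate errors and $P^{1-1/k}\ll N\ll P$, a split-sample Wald interval has asymptotically exact coverage. This holds for each normalized path, and for each path when $Q=R$, including paths equal to zero (Theorem~\ref{thm:clt}).
\item \textbf{A comparison bound for noiseless regression.} Two coefficient distributions that are smooth along finitely many spanning rays and share their moments below order $k\ge3$ cannot be told apart when $N\ll P^{1-1/k}$ (Proposition~\ref{prop:compare}).
\end{enumerate}

Section~\ref{sec:model} sets out the model and Section~\ref{sec:est} the estimator. Section~\ref{sec:size} gives the sample-size results, Section~\ref{sec:inf} the inference, and Section~\ref{sec:disc} the limitations. The proofs are in the appendices.

\section{Model and its relation to moment tensors}\label{sec:model}

\subsection{The model}

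There are $P_1$ responses and $P$ covariates. We let $P\to\infty$ with $N=N(P)$, keeping $P_1,Q,R$ fixed and $2\le Q\le\min(P_1,R)$. The columns of $(Y_1,Y_2)$ are independent and identically distributed, with
\begin{equation}\label{eq:model}
y_{1,i}=My_{2,i}+\varepsilon_i,\qquad M=X_1\Theta X_2,\qquad i=1,\dots,N .
\end{equation}
All three factors are non-negative, and the columns of $X_1$ and the rows of $X_2$ sum to one. For a fixed $\kappa\ge1$, the following two assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $y_{2,i}=\mu+\Sigma^{1/2}\xi_i$, where $\xi_i$ has independent coordinates of mean zero, variance one and sub-Gaussian norm at most $\kappa$. The entries of $\mu$ and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\Sigma$ is known.
\item[(A2)] $\varepsilon_i$ is independent of $y_{2,i}$, has mean zero, and satisfies $\E\|\varepsilon_i\|^4\le\kappa/P^2$.
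\end{itemize}
Independent covariates uniform on $[0,1]$ satisfy (A1). Under the normalization, the signal $My_{2,i}$ will have variance of order $1/P$, so (A2) asks that the noise be no larger in order than the signal. Errors may be correlated across responses, and may be zero.

We write $\|\cdot\|$ for the Euclidean norm of the entries of a vector, matrix or tensor, and $A^+$ for the pseudo-inverse. The constants $c,C>0$ may change from line to line. They do not depend on $N$, $P$ or the member of the parameter class.

\subsection{Hard and soft covariate groups}

Write $\Theta=V\diag(s)$, where $s_r=\sum_q\theta_{qr}$. The columns $v_1,\dots,v_R$ of $V$ are probability vectors. We call $V$ the \emph{share matrix}. It has the same zeros as $\Theta$ and shows how each covariate group divides its effect among the response groups. For a fixed, known constant $K$ we require the following.
\begin{itemize}
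\item $X_1\in\mathcal X$, the set of normalized non-negative matrices that have, for every $q$, an \emph{anchor} row $c_qe_q^\top$ with $c_q\ge1/K$.
\item Each $s_r$ lies in $[1/K,K]$. The $Q$th singular value of $V$ and the distances between its columns are at least $1/K$.
\item Every entry of $X_2$ is at most $K/P$.
\end{itemize}
The \emph{hard class} $\mathcal H$ consists of the triples $(X_1,\Theta,X_2)$ in which, in addition, each covariate loads on at most one group. The loadings within a group are otherwise arbitrary, and the response groups remain soft. The \emph{soft class} $\mathcal S$ is defined for $Q=R$. It requires instead that the covariates loading on group $r$ alone carry at least $1/K$ of row $r$ of $X_2$, for every $r$.

Distinct columns of $V$ are needed, since $M$ does not determine how the covariates are divided between two groups with the same shares. We take $K\ge K_0(Q,R)$, a constant large enough for the classes to contain the examples of Appendix~\ref{app:lower}. Errors are measured up to relabelling:
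\[
d(A,A')=\min_{\Pi,\Pi'}\|A-\Pi A'\Pi'\|,
\]
where $\Pi,\Pi'$ range over permutation matrices.

\subsection{The moment tensors of the coefficient matrix}

Let $b_1,\dots,b_P$ be the columns of $B=PM$. They are uniformly bounded. Put
\begin{equation}\label{eq:T}
T_k=\frac1P\sum_{j=1}^Pb_j^{\otimes k},\qquad \rho_k=\Bigl(\frac{P^{k-1}}{N^k}\Bigr)^{1/2}.
\end{equation}
For $N\le P$ the sequence $\rho_k$ is non-decreasing in $k$. On $\mathcal H$ each $b_j$ is a multiple of some $X_1v_r$, so
\begin{equation}\label{eq:Phi}
T_k=X_1^{\otimes k}\,\Phi_k(w,V),\qquad \Phi_k(w,V)=\sum_{r=1}^Rw_rv_r^{\otimes k},\qquad w_r=s_r^kP^{k-1}\sum_j(X_2)_{rj}^k .
\end{equation}
By Jensen's inequality and the bound on $X_2$, we have $K^{-k}\le w_r\le K^{2k-1}$. The whole covariate basis thus enters $T_k$ through $R$ numbers. This is why $V$ can be estimated when $X_2$ cannot.

\section{Moment-based estimation rules}\label{sec:est}

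Recovering latent directions from moment tensors is a standard approach (Anandkumar et al.\ 2014). Here the vectors $b_j$ are not observed, and the error in estimating each is much larger than the vector itself. We therefore multiply independent unbiased estimates and average over $j$.

\subsection{Split-sample moments}

Fix an order $k$. Pair the individuals, and let $(y_i,x_i)$ be the difference of the (response, covariate) vectors in pair $i$, divided by $\sqrt2$. This removes the means. Form $k$ disjoint folds of $n=\lfloor N/(2k)\rfloor$ pairs, and set
\begin{equation}\label{eq:That}
\hat B^{(l)}=\frac Pn\sum_{i\in\text{fold }l}y_ix_i^\top\Sigma^{-1},\qquad
\hat T_m=\frac1P\sum_{j=1}^P\hat b^{(1)}_j\otimes\dots\otimes\hat b^{(m)}_j\quad(m\le k),
\end{equation}
where $\hat b_j^{(l)}$ is column $j$ of $\hat B^{(l)}$.

\begin{proposition}\label{prop:moments}
On $\mathcal H$ and on $\mathcal S$, if $2k\le N\le P$ then $\E\|\hat T_m-T_m\|^2\le C\rho_m^2$ for $m\le k$.
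\end{proposition}

\subsection{Estimate of the response basis}

The anchors make $X_1$ a Lipschitz function of its column space. This is a quantitative form of the usual separability argument.

\begin{proposition}\label{prop:anchor}
For $X,X'\in\mathcal X$, $\min_\Pi\|X-X'\Pi\|\le C\|(I-X'X'^+)X\|$.
\end{proposition}

\noindent Since $T_2$ has the same column space as $X_1$, we take
\begin{equation}\label{eq:Xhat}
\hat X_1\in\arg\min_{X\in\mathcal X}\|(I-XX^+)\hat T_2\| .
\end{equation}

\subsection{Estimate of the parameter matrix}

Let $\mathcal A$ be the affine space of real $Q\times R$ matrices with unit column sums. Let $\mathcal D$ be the compact set of $\vartheta=(w,V)\in[\frac12K^{-k},2K^{2k}]^R\times\mathcal A$ such that the columns of $V$ have norm at most $2$, while their mutual distances and the $Q$th singular value of $V$ are at least $1/(2K)$. Negative entries are allowed, so that a true $V$ with zero paths is an interior point.

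\begin{proposition}\label{prop:inverse}
Let $k\ge k^*:=2(R-Q)+3$. Then $\Phi_k$ has an injective derivative at every point of $\mathcal D$, and
\[
\min_{\textup{relabellings }\tilde\vartheta\textup{ of }\vartheta'}\|\vartheta-\tilde\vartheta\|\le C\|\Phi_k(\vartheta)-\Phi_k(\vartheta')\|\qquad(\vartheta,\vartheta'\in\mathcal D),
\]
where a relabelling permutes the $R$ pairs $(w_r,v_r)$.
\end{proposition}

\noindent Uniqueness of such decompositions is known: see Lovitz and Petrov (2021, Section 9), and for $Q=2$ it goes back to Sylvester. We include a short proof. The estimator is
\begin{equation}\label{eq:Vhat}
\hat\vartheta=(\hat w,\hat V)\in\arg\min_{\vartheta\in\mathcal D}\bigl\|(\hat X_1^+)^{\otimes k}\hat T_k-\Phi_k(\vartheta)\bigr\| .
\end{equation}
When $Q=R$, the identity $T_1=M\one=X_1Vs$ also gives the column totals:
\begin{equation}\label{eq:Thetahat}
\hat\Theta=\hat V\diag(\hat V^{-1}\hat X_1^+\hat T_1).
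\end{equation}
Both minimizations have a dimension that does not depend on $N$ or $P$. No estimate of $X_2$ is formed.

\section{Sample size and the two ranks}\label{sec:size}

Table~\ref{tab:summary} collects the thresholds. Every lower bound in this section holds for each sequence of covariate and error laws satisfying (A1)--(A2), including $\varepsilon_i=0$, and even if these laws and $X_1$ are known.

\begin{table}[h]
\centering\small
\caption{Sample sizes necessary and sufficient for uniformly consistent estimation under the assumptions of Section~\ref{sec:model}.}\label{tab:summary}
\begin{tabular}{llll}
\toprule
Target & Covariate groups & Sample size & Result\\
\midrule
$\Theta$ & hard, $Q=R$ & $N\gg P^{2/3}$ & Theorem~\ref{thm:minimax}\\
$V$ & hard, $Q\le R$ & $N\gg P^{1-1/(2(R-Q)+3)}$ & Theorem~\ref{thm:minimax}\\
$V$, near a generic point & hard, $Q\le R$ & $N\gg P^{1-1/k^\circ}$ & Theorem~\ref{thm:generic}\\
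$\Theta$ & hard, $Q<R$ & $N\ge P^{1-o(1)}$ & Theorem~\ref{thm:one}\\
$\Theta$ & soft, $Q=R$ & $N\ge P^{1-o(1)}$ & Theorem~\ref{thm:one}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The minimax rate}

\begin{theorem}\label{thm:minimax}
Let $k^*=2(R-Q)+3$.
\begin{enumerate}
\item[(a)] If $2k^*\le N\le P$, the estimator \eqref{eq:Vhat} with $k=k^*$ satisfies $\sup_{\mathcal H}\E\,d(\hat V,V)^2\le C\rho_{k^*}^2$. When $Q=R$, the same bound holds for $d(\hat\Theta,\Theta)$.
\item[(b)] Fix $\epsilon>0$. If $N\le P^{1-\epsilon}$ and $P$ is large, every estimator $\tilde V$ satisfies
\[
\sup_{\mathcal H}\Pr\{d(\tilde V,V)\ge c\min(1,\rho_{k^*})\}\ge\tfrac14 .
\]
The same bound holds for every estimator of $\Theta$.
\item[(c)] There are two fixed share matrices, whose patterns of zeros differ in exactly one path, with the following property. If $N=o(P^{1-1/k^*})$, the two worst-case error probabilities of any test between the corresponding subclasses of $\mathcal H$ sum to at least $1-o(1)$.
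\end{enumerate}
In particular, $V$ is uniformly consistently estimable on $\mathcal H$ if and only if $N/P^{1-1/k^*}\to\infty$.
\end{theorem}

\noindent Satoh and Tokuda observe that raising $R$ above $Q$ hardly changes the fit. Theorem~\ref{thm:minimax} gives its price in sample size: in the worst case, each additional covariate group costs two more moments. For two response groups, $R=2,3,4$ require $P^{2/3}$, $P^{4/5}$ and $P^{6/7}$. All these sizes are too small to recover the groups.

\begin{proposition}\label{prop:labels}
Let $N=o(P)$, and let $X_1$ and $V$ be known, the groups being labelled by the columns of $V$. For any rule that assigns covariates to groups, there is a member of $\mathcal H$, with every covariate in some group, at which the expected proportion of correct assignments is at most $1/R+o(1)$.
\end{proposition}

\subsection{The local rate at a typical correspondence}

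The worst case in Theorem~\ref{thm:minimax} has many covariate groups driving the same two response groups. A typical $V$ can be easier. Let $k^\circ$ be the smallest $k$ such that
\begin{equation}\label{eq:kcirc}
\binom{Q+k-1}{k}\ge QR,
\end{equation}
increased by one when $(Q,R)$ is $(3,5)$, $(5,7)$ or $(5,14)$. Since $\binom{Q+1}2<QR$, always $k^\circ\ge3$.

\begin{theorem}\label{thm:generic}
For Lebesgue-almost every share matrix $V^0$, every $K\ge K_0(V^0)$, every $X_1^0\in\mathcal X$ and every sufficiently small fixed $a>0$, consider the subclass of $\mathcal H$ with $\|V-V^0\|\le a$ and $\|X_1-X_1^0\|\le a$. On it, the statements about $V$ in Theorem~\ref{thm:minimax}(a) and (b) hold with $k^\circ$ in place of $k^*$. The upper bound is attained by restricting \eqref{eq:Xhat} to $\|X-X_1^0\|\le a$ and \eqref{eq:Vhat} to $\|V-V^0\|\le2a$.
\end{theorem}

\noindent For $Q=2$ or $Q=R$ we have $k^\circ=k^*$, so the worst-case rate is also the typical one. The three exceptions come from the theorem of Alexander and Hirschowitz (1995). With five response groups and seven covariate groups, for example, counting parameters suggests the threshold $P^{2/3}$, but the true local threshold is $P^{3/4}$.

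\subsection{Soft groups and column totals}

\begin{theorem}\label{thm:one}
Consider either (a) the class $\mathcal S$, with $Q=R$, or (b) the class $\mathcal H$, with $Q<R$. A uniformly consistent estimator of $\Theta$ exists if and only if
\[
\liminf_{P\to\infty}\frac{\log N}{\log P}\ge1 .
\]
In case (a), for every $\epsilon>0$ there is a fixed share matrix with one cross-path that cannot be distinguished from $V=I$, in the sense of Theorem~\ref{thm:minimax}(c), when $N\le P^{1-\epsilon}$. This holds even if no covariate loads on more than two groups.
\end{theorem}

\noindent In these two cases the finite matrix $\Theta$ has the same sample-size exponent as the entire coefficient distribution in Fan et al.\ (2026). The sufficiency proof follows their route through moments of growing order.

\begin{remark}[Permutation or cross-structure]
On $\mathcal H$ with $Q=R$, non-negativity implies that $\Phi_2(w,V)$ is diagonal exactly when $V$ is a permutation matrix. By Proposition~\ref{prop:moments} and \eqref{eq:Xrate} below, $(\hat X_1^+)^{\otimes2}\hat T_2$ estimates it, up to labels, at the rate $\rho_2$. Hence $N\gg P^{1/2}$ suffices to test a permutation structure against alternatives a fixed distance away. By Theorem~\ref{thm:one}, no power of $P$ below one suffices for all such alternatives once the groups may overlap.
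\end{remark}

\subsection{The comparison behind the lower bounds}

Call a density $\phi$ a \emph{bump} if it is $C^\infty$ on $\R$, is positive exactly on $(1,2)$, and has $\int_1^2(\phi^{(l)})^2/\phi<\infty$ for all $l$. An example is $\phi(x)\propto\exp\{-1/((x-1)(2-x))\}$.

Fix $\beta>0$ and a finite family of bumps. A \emph{ray mixture} is the law of $\eta v_\tau$, where:
\begin{itemize}
\item the \emph{type} $\tau$ takes each of its values with probability at least $\beta$;
\item the directions $v_t\in\R^Q$ are probability vectors with $\sum_tv_tv_t^\top\succeq\beta I$;
\item given $\tau$, the density of $\eta$ belongs to the family.
\end{itemize}

\begin{proposition}\label{prop:compare}
Let $k\ge3$ and $N\le P^{1-\epsilon}$. Let $\pi_0,\pi_1$ be ray mixtures with the same moments of all orders below $k$ and with Wasserstein-1 distance at most $\delta$. Let $\mathcal L_0,\mathcal L_1$ be the laws of $(Y_2,GY_2)$ when the $P$ columns of $G$ are drawn from $\pi_0,\pi_1$ respectively, independently of each other and of $Y_2$. Then
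\[
\mathrm{TV}(\mathcal L_0,\mathcal L_1)\le C\delta\bigl(\rho_k^{-1}+\rho_k^{-1/2}\bigr)+o(1),
\]
uniformly over such $\pi_0,\pi_1$.
\end{proposition}

\noindent Priors with matching moments are a classical device in sequence and mixture models (Lepski et al.\ 1999; Cai and Low 2011; Wu and Yang 2020). Here the observations mix all the coordinates, so distances do not tensorize. Replacing one column at a time and adding the errors gives $P(N/P)^{k/2}$, which is small only for $N\ll P^{1-2/k}$. We instead express all $P$ replacements through the \emph{same} derivative tensors and sum before taking norms. This replaces the factor $P$ by $P^{1/2}$ and gives the exact exponent.

\section{Unconditional inference for the parameter matrix}\label{sec:inf}

Let $\psi$ be an entry of $V$ or, when $Q=R$, an entry of $\Theta$. By \eqref{eq:Thetahat}, it is a smooth function $\psi=f(\vartheta,t)$ of $\vartheta$ and $t=X_1^+T_1$. Let $J$ be the derivative of $\Phi_k$ at $\vartheta$, and define a tensor $\Lambda$ by
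\[
\langle\Lambda,T\rangle=\partial_\vartheta f(\vartheta,t)\,J^+(X_1^+)^{\otimes k}T\qquad\text{for all }T .
\]
Write $\hat\psi$ and $\hat\Lambda$ for the plug-in estimates. The tensor $\hat T_k$ is the average over the last fold of
\[
Z_i=\sum_{j=1}^P(\Sigma^{-1}x_i)_j\;\hat b_j^{(1)}\otimes\dots\otimes\hat b_j^{(k-1)}\otimes y_i .
\]
Let $\mathrm{SE}^2$ be $1/n$ times the sample variance of $\langle\hat\Lambda,Z_i\rangle$ over that fold. Studentizing within one fold while holding the others fixed is the idea behind the cross U-statistics of Kim and Ramdas (2024).

\begin{theorem}\label{thm:clt}
Suppose in addition that $\mathrm{Cov}(\varepsilon_i)\succeq(\kappa P)^{-1}I$. Let $k\ge k^*$, $N/P^{1-1/k}\to\infty$ and $N/P\to0$. Label the estimated groups so that $\hat X_1$, and then $\hat\vartheta$, are closest to the truth. Then
\[
\sup_{\mathcal H}\ \sup_{z\in\R}\Bigl|\Pr\Bigl\{\frac{\hat\psi-\psi}{\mathrm{SE}}\le z\Bigr\}-\Pr\{\mathcal N(0,1)\le z\}\Bigr|\to0,
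\]
and $\mathrm{SE}=O_p(\rho_k)$ uniformly over $\mathcal H$.
\end{theorem}

\noindent The interval $\hat\psi\pm z_{\alpha/2}\mathrm{SE}$ therefore has asymptotic coverage $1-\alpha$, and the one-sided test of a zero path has asymptotic size $\alpha$. With $k=k^*$ and $N\le P^{1-\epsilon}$, the length is of the order of the minimax rate. The estimate $\hat X_1$ need not be asymptotically normal. This does no harm, because it uses only second moments and $\rho_2=o(\rho_k)$.

\begin{remark}[Choice of the two ranks]
Suppose only that $R-Q\le h$ is known, and take $k=2h+3$. Then $Q$ is the rank of $T_2$. By the proof of Proposition~\ref{prop:inverse}, $R$ is the rank of $T_k$ arranged as a $P_1^{h+2}\times P_1^{h+1}$ matrix. By \eqref{eq:Phi} and compactness, the non-zero singular values of both matrices are bounded below. Counting the estimated singular values above $\rho_k^{1/2}$ therefore recovers $(Q,R)$ with probability tending uniformly to one. Theorem~\ref{thm:clt} remains valid after this selection.
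\end{remark}

\begin{remark}[An unknown block-diagonal covariance]\label{rem:sigma}
Suppose $\Sigma$ is unknown, but has non-negative entries and bounded row sums, and is block diagonal with each covariate group inside its own block. Then $M\Sigma=X_1\Theta(X_2\Sigma)$ belongs to $\mathcal H$ for a larger $K$, with the same $V$. Replace $\Sigma^{-1}$ by $I$ in \eqref{eq:That} and in $Z_i$. Lemma~\ref{lem:zeta} then holds with $B\Sigma$ as the mean, so the statements about $V$ in Theorems~\ref{thm:minimax}(a) and~\ref{thm:clt} still hold.
\end{remark}

\section{Discussion and conclusion}\label{sec:disc}

The usual order of analysis is to estimate the groups and then test the links between them. With many covariates, the links can be the easier object. For hard covariate groups and a known covariance, there is a polynomially wide range of sample sizes in which the shares have valid, shrinking intervals while the memberships cannot be recovered. The lower end of that range is set by the number of moments needed to determine the shares.

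The results have limits. They concern the moment estimator of Section~\ref{sec:est}, and do not validate the conditional intervals attached to the multiplicative updates. The upper bounds require a fixed number of responses and, outside Remark~\ref{rem:sigma}, a known covariance. The lower bounds hold for any number of responses, since they reveal $\Theta X_2Y_2$ exactly, but they concern large groups and a well-conditioned covariance. Sparse groups, or groups visible in strong correlations among the covariates, may be easier. The rates are matched only for $N\le P^{1-\epsilon}$, and the constants are not optimized. We report no simulations or data analyses.

\appendix

\section{Upper bounds}\label{app:upper}

We use the Hanson--Wright inequality (Rudelson and Vershynin 2013). If $\xi$ has independent centred coordinates of variance one and bounded sub-Gaussian norm, then
\begin{equation}\label{eq:HW}
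\Pr\{|\xi^\top A\xi-\mathrm{tr}A|>t\}\le2\exp\{-c\min(t^2/\|A\|^2,\ t/\|A\|_{\rm op})\}.
\end{equation}
In particular, $\E|\xi^\top A\xi-\mathrm{tr}A|^4\le C\|A\|^4$.

\begin{lemma}\label{lem:zeta}
For one pair $(y,x)$ and a fixed $\Gamma\in\R^{P_1\times P}$, let $\zeta(\Gamma)=P\,y^\top\Gamma\Sigma^{-1}x$. Then $\E\zeta=\langle\Gamma,B\rangle$ and $\E|\zeta-\E\zeta|^4\le CP^2\|\Gamma\|^4$. If $\mathrm{Cov}(\varepsilon_i)\succeq(\kappa P)^{-1}I$, then also $\mathrm{Var}\,\zeta\ge cP\|\Gamma\|^2$.
\end{lemma}

\begin{proof}
We have $x=\Sigma^{1/2}\xi$ and $y=Mx+e$. Here $\xi$ and $e$ satisfy the conditions on $\xi_i$ and $\varepsilon_i$ up to constants, and $\mathrm{Cov}(e)=\mathrm{Cov}(\varepsilon_i)$. Thus
\[
\zeta=\xi^\top A\xi+Pe^\top\Gamma\Sigma^{-1/2}\xi,\qquad A=\Sigma^{1/2}B^\top\Gamma\Sigma^{-1/2}.
\]
We have $\mathrm{tr}A=\langle\Gamma,B\rangle$ and $\|A\|\le C\|B\|\|\Gamma\|\le CP^{1/2}\|\Gamma\|$, so \eqref{eq:HW} handles the first term. The second term has mean zero and fourth moment at most $CP^4\|\Gamma\|^4\E\|e\|^4\le CP^2\|\Gamma\|^4$. The two terms are uncorrelated, and the second has variance $P^2\mathrm{tr}\{\mathrm{Cov}(e)\Gamma\Sigma^{-1}\Gamma^\top\}$. This gives the lower bound.
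\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Lemma~\ref{lem:zeta} gives $\E\langle\Gamma,\hat B^{(l)}-B\rangle^2\le C(P/N)\|\Gamma\|^2$, and hence $\E\|\hat b_j^{(l)}\|^2\le CP/N$. Telescoping, $\hat T_m-T_m=\sum_{l=1}^mD_l$, where
\begin{equation}\label{eq:tele}
D_l=\frac1P\sum_j\hat b_j^{(1)}\otimes\dots\otimes\hat b_j^{(l-1)}\otimes(\hat b_j^{(l)}-b_j)\otimes b_j^{\otimes(m-l)} .
\end{equation}
Each entry of $D_l$ equals $P^{-1}\langle\Gamma,\hat B^{(l)}-B\rangle$, where $\Gamma$ depends only on the earlier folds and $\|\Gamma\|^2\le C\sum_j\prod_{l'<l}\|\hat b_j^{(l')}\|^2$. The folds are independent, so
\[
\E\|D_l\|^2\le CP^{-2}\cdot\frac PN\cdot P\Bigl(\frac PN\Bigr)^{l-1}=C\rho_l^2\le C\rho_m^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anchor}]
Write $X=X'A+E$ with $A=X'^+X$, and let $\delta=\|E\|$. We may assume that $\delta$ is small, since $\mathcal X$ is bounded. The anchors give every member of $\mathcal X$ a smallest singular value of at least $1/K$. Hence $A$ and $A^{-1}$ are bounded, and $X'=XA^{-1}-EA^{-1}$.

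The anchor rows of $X'$ in the first equation show that every entry of $A$ is at least $-C\delta$. The anchor rows of $X$ in the second show the same for $A^{-1}$. The column sums of both matrices are $1+O(\delta)$, so their columns are within $C\delta$ of probability vectors. Therefore
\[
1=\sum_tA_{qt}(A^{-1})_{tq}\le\max_tA_{qt}+C\delta .
\]
Every row of $A$ thus has an entry of at least $1-C\delta$. No two such entries can share a column, so $A$ is within $C\delta$ of a permutation matrix.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inverse}]
\emph{Interpolating forms.} Let $l=R-Q+1$ and fix $r$. Extend $v_r$ to a basis of $\R^Q$ made of columns of $V$. Take the linear form that equals one at $v_r$ and vanishes at the other basis vectors. For each of the remaining $R-Q$ columns, take a linear form that vanishes there and equals one at $v_r$. The product $p_r$ of these forms has degree $l$ and satisfies $p_r(v_{r'})=1\{r=r'\}$. Hence the $v_r^{\otimes l}$ are linearly independent. So are the higher powers, since contraction with $\one$ lowers the power by one.

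\emph{The derivative.} Use the coordinates $u_r=w_r^{1/k}v_r$. Pairing $\Phi_k$ with a form $p$ of degree $k$ gives $\sum_rp(u_r)$. By homogeneity, the rank of the derivative of $\Phi_k$ is therefore the rank of the linear map
\begin{equation}\label{eq:grad}
p\longmapsto(\nabla p(v_1),\dots,\nabla p(v_R))\in\R^{QR},
\end{equation}
whatever the positive weights $w$. This is Terracini's description of the tangent space.

For a linear form $h$, let $p(x)=p_r(x)^2(\one^\top x)^{k-2l-1}h(x)$. Its gradient vanishes at every $v_{r'}$ with $r'\ne r$. If it also vanishes at $v_r$, Euler's identity gives $h(v_r)=0$, and then $\nabla h=\nabla p(v_r)=0$. So $h\mapsto\nabla p(v_r)$ is a bijection onto $\R^Q$. The map \eqref{eq:grad} is onto, and the derivative is injective.

\emph{Uniqueness.} Suppose $\Phi_k(w,V)=\Phi_k(w',V')$. Contracting with $\one$, we may take $k=2l+1$. The matrix $\sum_rw_rv_r^{\otimes(l+1)}(v_r^{\otimes l})^\top$ has as its column space the $R$-dimensional span of the $v_r^{\otimes(l+1)}$. This space is contained in the span of the $v_r'^{\otimes(l+1)}$, and so equals it.

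Each column $v'$ of $V'$ thus satisfies $v'^{\otimes(l+1)}=\sum_r\alpha_rv_r^{\otimes(l+1)}$ with some $\alpha_r\neq0$. Contracting with $p_r$ gives $p_r(v')v'=\alpha_rv_r$, so $v'=v_r$. Hence $V'$ is a relabelling of $V$, and the weights agree by linear independence.

\emph{Stability.} Suppose the inequality fails along sequences $\vartheta_m,\vartheta_m'$, with $\vartheta_m'$ optimally relabelled. By compactness and uniqueness, both converge along a subsequence to the same point. Taylor's formula at that point contradicts the injectivity of the derivative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
By \eqref{eq:Xhat}, $\|(I-\hat X_1\hat X_1^+)T_2\|\le2\|\hat T_2-T_2\|$. By \eqref{eq:Phi}, $T_2=X_1V\diag(w)V^\top X_1^\top$, so $X_1=T_2W$ for a bounded matrix $W$. Proposition~\ref{prop:anchor} now gives, after relabelling,
\begin{equation}\label{eq:Xrate}
\|\hat X_1-X_1\|\le C\|\hat T_2-T_2\| .
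\end{equation}
The map $X\mapsto X^+$ is bounded and Lipschitz on $\mathcal X$. With $\hat\Phi=(\hat X_1^+)^{\otimes k}\hat T_k$, it follows that
\[
\|\hat\Phi-\Phi_k(\vartheta)\|\le C\bigl(\|\hat T_k-T_k\|+\|\hat T_2-T_2\|\bigr).
\]
By \eqref{eq:Vhat}, $\|\Phi_k(\hat\vartheta)-\Phi_k(\vartheta)\|\le2\|\hat\Phi-\Phi_k(\vartheta)\|$. Propositions~\ref{prop:inverse} and~\ref{prop:moments} give $\E\|\hat\vartheta-\vartheta\|^2\le C\rho_k^2$ after relabelling, for any $k\ge k^*$. When $Q=R$, the matrix $\hat V^{-1}$ is bounded, so
\[
\|\hat\Theta-\Theta\|\le C\bigl(\|\hat V-V\|+\|\hat X_1-X_1\|+\|\hat T_1-T_1\|\bigr).\qedhere
\]
\end{proof}

\section{Comparison of noiseless regressions}\label{app:compare}

The first lemma lets half of the covariates play the role of noise. Integration by parts in a smooth component is a familiar route to total variation bounds (Bally and Caramellino 2016). Here the constants must not depend on the dimension.

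\begin{lemma}\label{lem:smooth}
Let $\eta=(\eta_1,\dots,\eta_m)$ have independent coordinates with densities from a fixed finite family of bumps. Let $A$ be a matrix with $m$ columns and $AA^\top\succeq\lambda I$, and let $f$ be measurable with $|f|\le1$. Then $F(z)=\E f(z+A\eta)$ is smooth, and its tensor of $l$th derivatives satisfies $\|D^lF(z)\|\le C_l\lambda^{-l/2}$. The constant depends only on $l$ and the family.
\end{lemma}

\begin{proof}
We have $F(z)=F_0(A^+z)$ with $F_0(u)=\E f(A(\eta+u))$, and $\|A^+\|_{\rm op}\le\lambda^{-1/2}$. It suffices to bound $D^lF_0$. Differentiating the densities $\phi_j$ gives, for a multi-index $\alpha$ of order $l\ge1$,
\[
\partial^\alpha F_0(u)=(-1)^l\,\E\{f(A(\eta+u))H_\alpha\},\qquad H_\alpha=\prod_j\frac{\phi_j^{(\alpha_j)}(\eta_j)}{\phi_j(\eta_j)} .
\]
At most $l$ factors differ from one, so $\E H_\alpha^2\le C_l$. Each factor with $\alpha_j\ge1$ has mean zero, so multi-indices with different supports give orthogonal $H_\alpha$.

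Group the multi-indices by the ordered list of their non-zero entries. There are at most $2^{l-1}$ groups, and within a group the supports are distinct. Bessel's inequality in each group gives $\sum_{|\alpha|=l}(\partial^\alpha F_0)^2\le C_l$. Each derivative occurs at most $l!$ times in $D^lF_0$.
\end{proof}

The second lemma is a two-distribution version of the cumulant expansion used in Stein's method (Barbour 1986).

\begin{lemma}\label{lem:swap}
Let $\pi_0,\pi_1$ be laws on the ball of radius $2$ in $\R^Q$ with equal moments below order $k$ and Wasserstein-1 distance at most $\delta$. Let $L\ge k$ and $a_1,\dots,a_m\in\R^{p}$. Let $F$ be a smooth function on $\R^{Q\times p}$ with $\|D^lF\|\le1$ everywhere for $l\le L+1$. Write $\E_t$ for expectation when $g_1,\dots,g_m$ are independent with law $\pi_t=(1-t)\pi_0+t\pi_1$, and put $Z=\sum_jg_ja_j^\top$. Then
\[
|\E_1F(Z)-\E_0F(Z)|\le C\delta\Bigl\{\sum_{l=k}^L\Bigl\|\sum_ja_j^{\otimes l}\Bigr\|+\sum_j\|a_j\|^{L+1}\Bigr\},
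\]
where $C$ depends only on $Q$ and $L$.
\end{lemma}

\begin{proof}
Let $\nu=\pi_1-\pi_0$ and $F_j(g)=\E_tF(ga_j^\top+\sum_{i\ne j}g_ia_i^\top)$. The product rule gives
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\E_tF(Z)=\sum_j\int F_j\,d\nu .
\end{equation}
Define coefficients $c_\alpha$ by the power series
\[
\frac{\int e^{z^\top g}\,d\nu(g)}{\int e^{z^\top g}\,d\pi_t(g)}=\sum_\alpha c_\alpha z^\alpha .
\]
The coefficients of the numerator vanish below order $k$ and are $O(\delta)$ up to order $L$. The denominator has constant term one and bounded coefficients. Hence $c_\alpha=0$ for $|\alpha|<k$, and $|c_\alpha|\le C\delta$ for $|\alpha|\le L$. Multiplying by the denominator and comparing coefficients shows that
\begin{equation}\label{eq:poly}
\int h\,d\nu=\sum_{k\le|\alpha|\le L}c_\alpha\int\partial^\alpha h\,d\pi_t
\end{equation}
for every polynomial $h$ of degree at most $L$.

Apply \eqref{eq:poly} to the Taylor polynomial of $F_j$ of degree $L$ at the origin. On the ball, the Taylor remainder and its derivatives up to order $L$ are $O(\|a_j\|^{L+1})$. Its contribution to either side of \eqref{eq:poly} is thus $O(\delta\|a_j\|^{L+1})$, and
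\[
\int F_j\,d\nu=\sum_{k\le|\alpha|\le L}c_\alpha\int\partial^\alpha F_j\,d\pi_t+O(\delta\|a_j\|^{L+1}).
\]
If $\partial^\alpha=\partial_{q_1}\cdots\partial_{q_l}$, the chain rule gives
\[
\int\partial^\alpha F_j\,d\pi_t=\bigl\langle\E_tD^lF(Z),\ (e_{q_1}a_j^\top)\otimes\dots\otimes(e_{q_l}a_j^\top)\bigr\rangle .
\]
The tensor $\E_tD^lF(Z)$ has norm at most one and \emph{does not depend on $j$}. Summing over $j$ and then applying the Cauchy--Schwarz inequality bounds the sum by $\|\sum_ja_j^{\otimes l}\|$. Integrating \eqref{eq:deriv} over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
\emph{Reduction.} Let $g_j=\eta_jv_{\tau_j}$ be the columns of $G$, and put
\[
a_j=P^{-1/2}\bigl(\mu_j,\ (Y_2)_{j1}-\mu_j,\dots,(Y_2)_{jN}-\mu_j\bigr)^\top\in\R^{N+1}.
\]
Then $GY_2$ is a function of $Z=\sum_jg_ja_j^\top$. Split the covariates into two halves, and change their law from $\pi_0$ to $\pi_1$ one half at a time. It suffices to bound the effect of changing the half $\mathcal I$ while the other half $\mathcal I'$ has a fixed ray-mixture law.

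\emph{The other half spans the observation space.} Let $\Omega$ be the event that $\sum_{j\in\mathcal I_t}a_ja_j^\top\succeq cI$ for every type $t$, where $\mathcal I_t=\{j\in\mathcal I':\tau_j=t\}$. We show that $\Pr(\Omega)\to1$ for a small $c$, using only $N=o(P)$.

With probability tending to one, all $|\mathcal I_t|\ge\beta P/4$. Condition on such types and fix $t$. The first diagonal entry of the matrix is $\sum_{j\in\mathcal I_t}\mu_j^2/P\ge c$. The rest of its first row has expected squared norm $O(N/P)=o(1)$.

At a unit vector $u\in\R^N$, the quadratic form of the remaining block is $\xi_u^\top A\xi_u/P$. Here $\xi_u=\sum_iu_i\xi_i$ and $A=\Sigma^{1/2}\diag(\one_{\mathcal I_t})\Sigma^{1/2}$. The vector $\xi_u$ has independent standardized coordinates of bounded sub-Gaussian norm, $\|A\|_{\rm op}\le\kappa$, and $\mathrm{tr}A\ge cP$. By \eqref{eq:HW}, $|\xi_u^\top A\xi_u-\mathrm{tr}A|\le\frac14\mathrm{tr}A$ except with probability $2e^{-cP}$. Take a union bound over a $\frac14$-net of the sphere with at most $9^N$ points. With probability tending to one, the block is then within $\mathrm{tr}A/(2P)$ of $(\mathrm{tr}A/P)I$ in operator norm. This proves the claim.

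\emph{Smoothing and replacement.} Condition on $Y_2$ and on the types in $\mathcal I'$. On $\Omega$,
\[
\sum_{j\in\mathcal I'}(a_j\otimes v_{\tau_j})(a_j\otimes v_{\tau_j})^\top\succeq cI\otimes\sum_tv_tv_t^\top\succeq c\beta I .
\]
For any measurable $f$ with $|f|\le1$, Lemma~\ref{lem:smooth} shows that
\begin{equation}\label{eq:F}
F(z)=\E_\eta f\Bigl(Y_2,\ z+\sum_{j\in\mathcal I'}\eta_jv_{\tau_j}a_j^\top\Bigr)
\end{equation}
satisfies $\|D^lF\|\le C_l$. By Lemma~\ref{lem:swap}, the total variation distance is therefore at most
\[
\Pr(\Omega^c)+C\delta\Bigl\{\sum_{l=k}^L\E\Bigl\|\sum_{j\in\mathcal I}a_j^{\otimes l}\Bigr\|+\sum_j\E\|a_j\|^{L+1}\Bigr\}.
\]

\emph{The design tensors.} The quantity $Pa_j^\top a_{j'}$ equals $\mu_j\mu_{j'}+N\Sigma_{jj'}$ plus a sum of $N$ independent centred terms with bounded moments of every order. That sum has $l$th absolute moment $O(N^{l/2})$. Also $\sum_{j,j'}|\Sigma_{jj'}|^l\le\kappa^{l-2}\|\Sigma\|^2\le CP$. Hence, for $l\ge k\ge3$,
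\[
\E\Bigl\|\sum_{j\in\mathcal I}a_j^{\otimes l}\Bigr\|^2\le\sum_{j,j'}\E|a_j^\top a_{j'}|^l\le C\bigl(P^{1-l}N^l+P^{2-l}N^{l/2}\bigr)\le C\bigl(\rho_k^{-2}+\rho_k^{-1}\bigr).
\]
The last step uses $2-l\le(1-l)/2$ and $\rho_l\ge\rho_k$. Finally, $\sum_j\E\|a_j\|^{L+1}\le CP(N/P)^{(L+1)/2}$, which tends to zero for a fixed $L\ge\max(k,2/\epsilon)$.
\end{proof}

\section{The sample-size thresholds}\label{app:lower}

\paragraph{From ray mixtures to priors.}
Fix $X_1\in\mathcal X$ and an admissible share matrix $V$. Take a ray mixture in which each column of $V$ is a direction of probability at least $1/(2R)$, and every other direction is a convex combination of these columns. Write $g_j=Vh_j$ with $h_j\ge0$, taking $h_j=\eta_je_r$ when the direction is $v_r$. Put
\[
s_r=\frac1P\sum_jh_{rj},\qquad (X_2)_{rj}=\frac{h_{rj}}{Ps_r},\qquad\text{so that}\qquad M=X_1G/P .
\]
With probability tending to one, each $v_r$ is drawn at least $P/(4R)$ times. Then $1/(4R)\le s_r\le2$, the entries of $X_2$ are at most $8R/P$, and the covariates loading on group $r$ alone carry at least $1/(8R)$ of its row. For $K\ge K_0$, the prior is thus asymptotically supported on $\mathcal H$ if there are no other directions, and on $\mathcal S$ if $Q=R$.

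The data are obtained from $(Y_2,GY_2)$ by applying $X_1/P$ and adding independent noise, so Proposition~\ref{prop:compare} applies to them. If its bound is $\gamma+o(1)$, the errors of any test between two such priors sum to at least $1-\gamma-o(1)$. If the targets under the two priors are more than $2\Delta$ apart with probability tending to one, every estimator errs by more than $\Delta$ with worst-case probability at least $(1-\gamma)/2-o(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b) and (c)]
Let $m=R-Q+2$, so that $k^*=2m-1$, and write $v(t)=(1-t)e_1+te_2$. Let $V(0)$ have the columns $v(t_r)$ with $t_r=(r-1)/m$ for $r\le m$, together with $e_3,\dots,e_Q$. Give each column probability $p_r=1/R$.

By Hermite interpolation, the map
\[
(p_r,t_r)_{r\le m}\longmapsto\Bigl(\sum_{r\le m}p_rt_r^l\Bigr)_{l=0}^{2m-1}
\]
has a non-singular derivative. So there is a smooth curve $(p(u),t(u))$ along which the last coordinate increases by $u$ and the others stay fixed. Differentiating $\sum_rp_r(u)h(t_r(u))$ at $u=0$, for the monic polynomial $h(t)=t\prod_{r=2}^m(t-t_r)^2$, gives
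\[
p_1t_1'(0)\prod_{r=2}^mt_r^2=1 .
\]
Thus $t_1(u)\asymp u$ for small $u>0$. The share matrix $V(u)$ is admissible and satisfies $d(V(u),V(0))\ge cu$. It has the same zeros as $V(0)$, except that its $(2,1)$ entry is positive.

Multiply the random direction by an independent $\eta$ with a fixed bump density. The ray mixtures at $0$ and at $u$ have equal moments below order $k^*$, and their Wasserstein distance is $O(u)$. For $u=c\min(1,\rho_{k^*})$ with $c$ small, Proposition~\ref{prop:compare} gives $\gamma\le1/3$. This proves (b) for $V$. Column normalization is Lipschitz on the class, so the values of $\Theta$ are also separated by a constant multiple of $u$.

For (c), keep $u$ fixed. Then $\rho_{k^*}\to\infty$, and we may take $\gamma=0$. The last assertion of the theorem follows from (a), using at most $P$ individuals, and from (b) along subsequences.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
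Draw the $R$ directions with equal probabilities. For covariate $j$, let $\mathcal I'$ be the half that does not contain it. On $\Omega$, the function \eqref{eq:F} is $C$-Lipschitz. Changing $g_j$ therefore changes the law of the data by at most $C\E\|a_j\|+\Pr(\Omega^c)=o(1)$ in total variation, uniformly in $j$. Any guess of $\tau_j$ is correct with probability $1/R+o(1)$. Now average over $j$, and use that the prior is asymptotically supported on $\mathcal H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The theorem of Alexander and Hirschowitz (1995) states that, for points outside a proper algebraic subset, the map \eqref{eq:grad} has rank $\min\{QR,\binom{Q+k-1}k\}$, with the following exceptions, in which the rank is smaller:
\[
k=2\text{ and }2\le R\le Q-1;\qquad (Q,R,k)\in\{(3,5,4),(4,9,4),(5,7,3),(5,14,4)\}.
\]
The first family has $R<Q$, and $(4,9,4)$ violates \eqref{eq:kcirc}. In the other three cases \eqref{eq:kcirc} holds with equality. Hence, for $k=k^\circ$ and almost every $V^0$, the derivative of $\Phi_k$ at $(w,V^0)$ is injective, while that of $\Phi_{k-1}$ has locally constant rank below $QR$. We may also assume that $V^0$ is positive and of rank $Q$, with distinct columns, and that their $(k-1)$th tensor powers are either linearly independent or span all symmetric tensors. Take $K_0(V^0)$ so large that $V^0$ satisfies the class constraints strictly.

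\emph{Upper bound.} On the compact set of pairs $(w,V^0)$ in $\mathcal D$, the map $\Phi_k$ has an injective derivative. It is also injective there, being linear in $w$. The compactness argument of Proposition~\ref{prop:inverse} therefore gives a Lipschitz inverse on $\{(w,V)\in\mathcal D:\|V-V^0\|\le2a\}$ for small $a$. For small $a$, the best permutation in Proposition~\ref{prop:anchor} is the identity. The proof of Theorem~\ref{thm:minimax}(a) now applies.

\emph{Lower bound.} By the constant rank theorem, the level set of $\Phi_{k-1}$ through $(\one/R,V^0)$ is locally a manifold, whose tangent space is the non-zero kernel of the derivative. This kernel contains a vector $(\dot w,\dot V)$ with $\dot V\ne0$. Indeed, if the tensor powers are independent, every non-zero kernel vector has this property. If they span, any $\dot V$ can be compensated by some $\dot w$.

Take a curve $(w(u),V(u))$ in the level set with this tangent. Contracting $\Phi_{k-1}$ with $\one$ shows that the weights still sum to one and that all moments below order $k$ stay fixed. Conclude as in the proof of Theorem~\ref{thm:minimax}(b).
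\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{Necessity.} Suppose $N\le P^{1-\epsilon}$ along a subsequence, and fix $k>\max(2,1/\epsilon)$, so that $\rho_k\to\infty$. It suffices to find two fixed ray mixtures with equal moments below order $k$ and different limiting values of $\Theta$.

(a) Give probability $1/(Q+1)$ to each of $e_1,\dots,e_Q$. Divide the remaining $1/(Q+1)$ equally among $k$ distinct directions $v(t)$ with $t\in[\frac13,\frac23]$. This mixture has $V=I$. Now move $e_1=v(0)$ to $v(u)$. A Vandermonde system gives changes of order $u$ in the $k$ interior probabilities that restore the moments of orders $0,\dots,k-1$. For a small fixed $u\in(0,\frac14]$, the probabilities remain positive. The new mixture has $V=(v(u),e_2,\dots,e_Q)$, with one cross-path. In both mixtures, multiply the direction by an independent $\eta$ with the same bump density. Each direction combines at most two columns of $V$, and $K_0$ does not depend on $k$.

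(b) Fix $V$, give its columns equal probabilities, and choose $\lambda\ne0$ with $V\lambda=0$. Fix a bump $\phi$. Its Hankel moment matrices are non-singular, so there is a polynomial $h$ with $\int x^lh(x)\phi(x)\,dx=1\{l=1\}$ for $0\le l<k$. Under $\pi_0$, let $\eta$ have density $\phi$. Under $\pi_1$, let it have density $\phi\cdot(1+u\lambda_rh)$ on ray $r$, which is a bump for small $u>0$.

The moments of orders $l\ne1$ below $k$ agree on every ray, and the first moments differ by $uV\lambda/R=0$. The limiting column totals are all equal under $\pi_0$, and differ from that common value by $u\lambda_r/R$ under $\pi_1$. The limiting values of $\Theta$ are therefore not relabellings of each other.

\emph{Sufficiency.} We claim that for each $\Delta>0$ there are $k$ and $\Delta'>0$ such that any two members of the class whose tensors $T_1,\dots,T_k$ agree to within $\Delta'$ have $d(\Theta,\Theta')\le\Delta$.

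If not, there are two sequences with $d(\Theta,\Theta')>\Delta$ whose differences in every moment tend to zero. Pass to a subsequence along which $(X_1,V,s)$ and the empirical law of the $b_j$ converge in both. The supports are bounded, so the two limit laws equal the same $\pi$. We show that $\pi$ determines the limiting $\Theta$ up to labels, which is a contradiction.

Put $u_r=X_1v_r$, and weight the empirical law by $\one^\top b$. The weighted measure has total mass $\sum_rs_r$ and is supported in the cone generated by the $u_r$. It gives the ray of $u_r$ mass at least $s_r$ in case (b), and at least $s_r/K$ in case (a). These properties pass to the limit by the portmanteau theorem for closed sets, and the weighted limit has no mass at the origin.

In case (b), $\pi$ thus determines the distinct rays and their masses $s_r$. In case (a), the $u_r$ generate the extreme rays of the cone spanned by the support of $\pi$, and $\int b\,d\pi=\sum_rs_ru_r$ determines $s$. In both cases $\one^\top u_r=1$ fixes the $u_r$. Their span determines $X_1$ by Proposition~\ref{prop:anchor}, and $v_r=X_1^+u_r$. This proves the claim.

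Use $\min(N,P)$ individuals. Then $\rho_k\to0$ for each fixed $k$. Select any member of the class whose first $k$ tensors are within $\Delta'/2$ of the estimates \eqref{eq:That}. By Proposition~\ref{prop:moments}, with probability tending uniformly to one such a member exists and has error at most $\Delta$. Letting $\Delta$ decrease sufficiently slowly gives a uniformly consistent estimator.
\end{proof}

\section{Asymptotic normality}\label{app:clt}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We argue along an arbitrary sequence of parameters in $\mathcal H$, which gives uniformity. The assumptions say that $\rho_k\to0$ and $\rho_{k-1}/\rho_k=(N/P)^{1/2}\to0$.

\emph{Linearization.} By Appendix~\ref{app:upper}, $\hat\vartheta-\vartheta=O_p(\rho_k)$. The true $\vartheta$ is at a distance bounded below from the boundary of $\mathcal D$, so $\hat\vartheta$ is interior with probability tending to one. Expanding the first-order condition for \eqref{eq:Vhat} gives
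\[
\hat\vartheta-\vartheta=J^+\{\hat\Phi-\Phi_k(\vartheta)\}+O_p(\rho_k^2).
\]
Since $k\ge3$, the errors in $\hat X_1$ and $\hat T_1$ are $O_p(\rho_{k-1})$. So are the terms $D_1,\dots,D_{k-1}$ of \eqref{eq:tele}, taken with $m=k$. Therefore
\begin{equation}\label{eq:lin}
\hat\psi-\psi=\langle\Lambda,D_k\rangle+o_p(\rho_k).
\end{equation}

We check that $c\le\|\Lambda\|\le C$. The map $J^+(X_1^+)^{\otimes k}$ has the bounded right inverse $X_1^{\otimes k}J$, so by compactness it suffices that $\partial_\vartheta f\ne0$. An entry of $V$ is a non-constant affine function on $\mathcal A$. For $Q=R$, the map $V\mapsto V\diag(V^{-1}t)$ is a local diffeomorphism from $\mathcal A$ to $\{\Theta:\Theta\one=t\}$, its inverse being column normalization. Each entry of $\Theta$ is a non-constant affine function on that set.

\emph{Conditional normality.} Condition on the first $k-1$ folds. Let $\Gamma$ have the columns $\gamma_j=\Lambda(\hat b_j^{(1)},\dots,\hat b_j^{(k-1)},\cdot)$. Then $\langle\Lambda,Z_i\rangle=\zeta_i(\Gamma)/P$, and $\langle\Lambda,D_k\rangle$ is the centred average of these $n$ independent variables. By Lemma~\ref{lem:zeta}, their kurtosis is bounded when $\Gamma\neq0$, and the conditional variance of the average satisfies
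\begin{equation}\label{eq:sigma}
\sigma^2\ge c\|\Gamma\|^2/(PN).
\end{equation}
By the Berry--Esseen theorem, the conditional distribution function of $\langle\Lambda,D_k\rangle/\sigma$ is within $CN^{-1/2}$ of the standard normal one.

\emph{The variance is not too small.} For fixed $u\ne0$, $u^\top\hat b_j^{(l)}$ is an average of $n$ copies of $\zeta(ue_j^\top)$. Lemma~\ref{lem:zeta} and the Berry--Esseen theorem give, for $\delta>0$,
\[
\Pr\{|u^\top\hat b_j^{(l)}|\le\delta\|u\|(P/N)^{1/2}\}\le C\delta+CN^{-1/2}.
\]
Contract $\Lambda$ with one fold at a time, and apply this bound to the longest row of the current tensor, arranged as a matrix with $P_1$ columns. This shows that
\[
\|\gamma_j\|\ge c\,\delta^{k-1}(P/N)^{(k-1)/2}
\]
except with probability $C\delta+o(1)$. By Markov's inequality, this holds for at least half of the $j$, except with probability $2C\delta+o(1)$. On that event \eqref{eq:sigma} gives $\sigma\ge c\,\delta^{k-1}\rho_k$. Hence $\rho_k/\sigma=O_p(1)$, and the remainder in \eqref{eq:lin} is $o_p(\sigma)$.

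\emph{The standard error.} With $\Lambda$ in place of $\hat\Lambda$, bounded kurtosis and Chebyshev's inequality give $\mathrm{SE}/\sigma\to1$ in probability. Let $\hat S$ be the sample covariance of the $Z_i$. The sample standard deviation is a seminorm in $\Lambda$, so using $\hat\Lambda$ changes $\mathrm{SE}$ by at most $\|\hat\Lambda-\Lambda\|(\mathrm{tr}\,\hat S/n)^{1/2}$. Now $\hat\Lambda-\Lambda=o_p(1)$ and $\E\,\mathrm{tr}\,\hat S/n=\E\|D_k\|^2\le C\rho_k^2$. The change is thus $o_p(\rho_k)=o_p(\sigma)$. Slutsky's lemma gives the normal limit. Finally, $\E\sigma^2\le C\rho_k^2$ gives $\mathrm{SE}=O_p(\rho_k)$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alexander J, Hirschowitz A (1995) Polynomial interpolation in several variables. J Algebraic Geom 4:201--222

Anandkumar A, Ge R, Hsu D, Kakade SM, Telgarsky M (2014) Tensor decompositions for learning latent variable models. J Mach Learn Res 15:2773--2832

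Arora S, Ge R, Kannan R, Moitra A (2012) Computing a nonnegative matrix factorization---provably. In: Proceedings of STOC

Bally V, Caramellino L (2016) Asymptotic development for the CLT in total variation distance. Bernoulli 22:2442--2485

Barbour AD (1986) Asymptotic expansions based on smooth functions in the central limit theorem. Probab Theory Relat Fields 72:289--303

Bing X, Bunea F, Wegkamp M (2022) Inference in latent factor regression with clusterable features. Bernoulli 28. arXiv:1905.12696

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann Stat 39:1012--1041

Dicker LH (2014) Variance estimation in high-dimensional linear models. Biometrika 101:269--284

Ding C, Li T, Peng W, Park H (2006) Orthogonal nonnegative matrix tri-factorizations for clustering. In: Proceedings of KDD

Donoho D, Stodden V (2003) When does non-negative matrix factorization give a correct decomposition into parts? In: Advances in Neural Information Processing Systems 16

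Fan Z, Shen Y, Wang H, Wu Y (2026) Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771

Jiang S, Fan J (2024) Optimal parameter estimation in degree corrected mixed membership models. arXiv:2410.07621

Kim I, Ramdas A (2024) Dimension-agnostic inference using cross U-statistics. Bernoulli 30:683--711

Kong W, Valiant G (2018) Estimating learnability in the sublinear data regime. arXiv:1805.01626

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. Probab Theory Relat Fields 113:221--253

Lovitz B, Petrov F (2021) A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633

Pan J, Ng MK (2021) Co-separable nonnegative matrix factorization. arXiv:2109.00749

Rudelson M, Vershynin R (2013) Hanson--Wright inequality and sub-gaussian concentration. Electron Commun Probab 18(82):1--9

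Saha S, Barbarino G, Gillis N (2025) Identifiability of nonnegative Tucker decompositions---Part I: theory. arXiv:2505.12713

Satoh K (2026) Wild bootstrap inference for non-negative matrix factorization with random effects. arXiv:2603.01468

Satoh K, Tokuda Y (2026) Co-clustering of response and covariate variables by tri-factorizing their non-negative regression coefficient matrix. arXiv:2607.27474

Verzelen N, Gassiat E (2018) Adaptive estimation of high-dimensional signal-to-noise ratios. Bernoulli 24:3683--3710

Wu Y, Yang P (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. Ann Stat 48:1981--2007

\endgroup
\end{document}
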